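# The Price of a Small Exploration Set in Bilinear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The ESTR algorithm of Jun, Willett, Wright and Nowak for rank-$r$ bilinear bandits in dimension $d$ explores on $d$ arms from each side, chosen to maximize a smallest singular value. If the arm sets contain orthonormal bases and this choice is made exactly, its regret bound is $\widetilde O(d^{3/2}\sqrt{rT})$, against $\widetilde O(d^2\sqrt T)$ for a linear bandit that ignores the rank. We determine how far ESTR can be improved by changing its selection rule, estimator and tuning, for $r\le\sqrt d$. With unlimited computation the best regret is $\widetilde\Theta(d^{3/2}r^{1/4}\sqrt T)$. With polynomial-time selection it is $\widetilde\Theta(d^2\sqrt T)$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$, so the whole gain is lost. With $s\le d$ spare arms it is $\min\{d^2,d^3r^{1/4}/s^{3/2}\}\sqrt T$, up to logarithms and a factor $d^\varepsilon$.

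The main ingredient is a polynomial inapproximability theorem for E-optimal design. Among unit vectors that contain an orthonormal basis, it is hard to find $d$ whose smallest singular value exceeds $d^{-1/2+\varepsilon}$. The extension to $d+s$ vectors matches the known algorithms up to $d^\varepsilon$ whenever $s\ge\sqrt d$.

## 1 Introduction

A laboratory that screens drugs against proteins must prepare each compound before testing it. It is therefore attractive to prepare a small panel of drugs and a small panel of proteins, test all their combinations, and use the results to guide later experiments. If each entity has $d$ features, a panel needs at least $d$ members to span the feature space. This paper is about the cost of staying close to that minimum.

Jun et al. (2019) model such problems as bilinear bandits. In round $t$ the learner picks $x_t\in\mathcal X$ and $z_t\in\mathcal Z$, both in $\mathbb R^d$, and receives
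$$y_t=x_t^\top\Theta z_t+\eta_t,$$
where $\Theta$ is an unknown matrix of rank $r$ and $\eta_t$ is noise. Their algorithm, Explore-Subspace-Then-Refine (ESTR), has two stages. Stage 1 selects $d$ arms from each side, pulls all pairs equally often, and estimates the singular subspaces of $\Theta$. Stage 2 runs LowOFUL, an optimistic linear bandit algorithm that is regularized toward those subspaces.

Let $X$ and $Z$ have the selected arms as rows. For well-conditioned $\Theta$, the regret bound of ESTR is
$$\widetilde O\big(\|X^{-1}\|\,\|Z^{-1}\|\,d^{3/2}\sqrt{rT}\big).$$
Minimizing $\|X^{-1}\|$ is NP-hard. Jun et al. regard the dependence on it as mild, use a heuristic, and leave the limits of approximate selection aside.

How much of the gain over the naive rate $d^2\sqrt T$ survives when the arms must be selected in polynomial time? We show that in the worst case none of it does, even if the optimal value of $\|X^{-1}\|$ is $1$. A better estimator or a different tuning does not help. Spare arms do help, and we find how many are needed. For constant rank, about $d^{2/3}$ are needed to beat the naive rate, and $d^{1-o(1)}$ are needed to recover the exponent $3/2$.

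The selection problem is known in statistics as E-optimal design, and our main tool concerns that problem alone. The earlier hardness results that we know for it exclude only constant approximation ratios. We exclude the ratio $d^{1/2-\varepsilon}$ for $d$ arms, and obtain the optimal exponent for $d+s$ arms when $s\ge\sqrt d$. The idea is that a random orthonormal basis of a subspace acts as an all-or-nothing choice. Any basis that takes a constant fraction of it and leaves a constant fraction is ill-conditioned.

Section 2 defines the algorithms we study and outlines the results. Sections 3 and 4 prove lower bounds for the two stages, and Section 5 gives matching upper bounds. Sections 6 and 7 discuss earlier work and open questions. All proofs are in the supplementary material.

> **Input:** arm sets $\mathcal X,\mathcal Z$, rank $r$, horizon $T$, number $s$ of spare arms.
>
> **Stage 1** (Section 3)
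> - By any rule, select a list of $n=d+s$ arms spanning $\mathbb R^d$ from each side. Repetitions are allowed. Let $X,Z\in\mathbb R^{n\times d}$ have these arms as rows.
> - Fix $0\le T_1\le T$, bounds $B$ and $B_\perp$, a failure rate $\delta\le1/10$, and regularizers $0<\lambda\le\lambda_\perp\le T/2048$.
> - For $T_1$ rounds, pull each selected pair $\ell=\lfloor T_1/n^2\rfloor$ or $\ell+1$ times, on a schedule fixed in advance.
> - By any method, compute $\widehat U,\widehat V\in\mathbb R^{d\times r}$ with orthonormal columns. Let $\widehat U_\perp,\widehat V_\perp$ be orthonormal bases of their complements.
>
> **Stage 2** (Section 4)
> - Run LowOFUL with these subspaces and parameters for $T-T_1$ rounds.
>
> *Figure 1. The ESTR family. The algorithm of Jun et al. has $s=0$.*

## 2 Preliminaries

Arm sets are finite sets of rational vectors of norm at most $1$. An arm set is *regular* if it contains an orthonormal basis. This is the most favorable case for ESTR, since exact selection then gives $\|X^{-1}\|=1$. The noise is independent and standard Gaussian. The parameter lies in $\mathcal M_r$, the set of rank-$r$ matrices whose nonzero singular values are in $[1,2]$. The regret is
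$$\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal X,\,z\in\mathcal Z}x^\top\Theta z-x_t^\top\Theta z_t\Big).$$
In all statements about regret, $d$ is sufficiently large and
$$1\le r\le\sqrt d,\qquad 0\le s\le d,\qquad T\ge d^5 .$$

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $X^+$ for the pseudoinverse. The $q$-th *smallest* singular value of a square or tall matrix is
$$\tau_q(X)=\min_{\dim E=q}\ \max_{y\in E,\ \|y\|=1}\|Xy\|.$$
The letters $c$ and $C$ denote positive absolute constants, and $\widetilde O$ hides logarithmic factors.

A member of the family in Figure 1 is *sound* if, for every outcome of the selection and every $\Theta\in\mathcal M_r$,
$$\|\Theta\|_F\le B\qquad\text{and}\qquad\mathbb P\big(\|\widehat U_\perp^\top\Theta\widehat V_\perp\|_F\le B_\perp\big)\ge 9/10. \tag{1}$$
These are the norm bounds on which the confidence sets of LowOFUL rest. A selection rule is *efficient* if it runs in randomized time polynomial in the bit length of its input. The estimator is never required to be efficient.

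**Theorem 1** (Informal version of Corollaries 2 and 3). *On regular arm sets, the best worst-case regret of a sound member of the ESTR family is $\widetilde\Theta(d^{3/2}r^{1/4}\sqrt T)$. If selection must be efficient and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, it is*
$$\min\Big\{d^2,\ \frac{d^3r^{1/4}}{(s+1)^{3/2}}\Big\}\sqrt T,$$
*up to logarithms and a factor $d^\varepsilon$ in the second term.*

Here is the outline of the lower bound. Suppose that $X$ and $Z$ each have $q$ singular values below $\xi$. A parameter supported on these weak directions is hard to estimate, so soundness forces $B_\perp$ to be of order $\sqrt r\,qd^2/(T_1\xi^4)$ for large $T_1$. LowOFUL keeps exploring arms whose gaps are below both $B_\perp$ and $d^2/\sqrt T$. The two stages therefore cost about
$$T_1+\min\Big\{d^2\sqrt T,\ T\cdot\frac{\sqrt r\,qd^2}{T_1\xi^4}\Big\}.$$
For any selection we may take $q=d/2$ and $\xi=2$. For an efficient rule we find instances with $q\approx s+\sqrt d$ and $\xi\approx q/d$. Minimizing over $T_1$ gives the two rates.

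## 3 Stage 1: Hardness of selecting the arms

Bounding the smallest singular value alone would not rule out a better estimator. We therefore control the whole lower end of the spectrum. A spanning list $X$ of $d+s$ vectors in $\mathbb R^d$ is *$\kappa$-degenerate* if
$$\tau_q(X)\le\kappa\,\frac{q+s+\sqrt d}{d}\qquad\text{for all }1\le q\le d-s .$$

We reduce from Exact Cover by 3-Sets (X3C). An instance is a family of three-element sets $S_i\subseteq[m]$, and the question is whether some subfamily partitions $[m]$. The problem is NP-complete even when each element lies in at most three sets (Garey and Johnson, 1979, SP2), which we assume.

Given an integer $D$, put $d=mD$ and index the coordinates by $[m]\times[D]$. Let $H_i$ be the subspace spanned by the coordinates $S_i\times[D]$. Independently for each $i$, draw a uniformly random orthonormal basis of $H_i$. The arm set is the union of these bases, after rounding to rational orthonormal bases.

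**Theorem 2.** *This construction runs in randomized time polynomial in $m$ and $D$, and outputs at most $3d$ rational unit vectors. There is an absolute constant $C_0$ such that:*

1. *If an exact cover exists, the output is regular.*
2. *Otherwise, with probability at least $0.99$, every spanning list of output vectors is $C_0m$-degenerate.*

Without an exact cover, every basis must split one of the random bases into two large parts. Such a split creates $q$ singular values of order $q/D$, except with probability $Ce^{-cq^2}$. There are at most $2^{3d}$ bases, so a union bound succeeds once $q$ is a large multiple of $\sqrt d$.

**Corollary 1.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and fix $\varepsilon>0$. Consider a randomized polynomial-time algorithm that maps each regular arm set to one or more spanning lists of its arms. There are regular sets of unit vectors, in arbitrarily large dimension $d$, on which all its lists are $d^\varepsilon$-degenerate with probability at least $1/2$.*

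Taking $q=1$ shows that the largest value of $\tau_1$ over lists of $d+s$ arms is hard to approximate within $d^{1-\varepsilon}/(1+s+\sqrt d)$. Lau, Wang and Zhou (2024, Theorem 1.1) achieve the ratio
$$\Big(1-\sqrt{(d-1)/(d+s)}\Big)^{-1}\le\frac{4d}{s+1}\qquad(s\le d).$$
Their algorithm thus has the optimal exponent for all $\sqrt d\le s\le d$.

**Remark.** For $s=0$, a reduction with a gap larger than $\sqrt d$ would face a known barrier. Goreinov, Tyrtyshnikov and Zamarashkin (1997) conjectured that every real $N\times d$ matrix with orthonormal columns has a $d\times d$ submatrix with $\tau_1\ge N^{-1/2}$. By repeating arms and whitening, the conjecture implies that for every distribution $\pi$ on the arms, some $d$ arms satisfy $X^\top X\succeq\mathbb E_\pi xx^\top$. The semidefinite program $\max_\pi\lambda_{\min}(\mathbb E_\pi xx^\top)$ would then estimate the optimal $\tau_1$ within a factor $\sqrt d$.

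**Subspace estimation.** The next result shows that no estimator can make up for weak directions.

**Theorem 3.** *Let $q\ge\max\{100,20r\}$ and $\tau_q(X),\tau_q(Z)\le\xi$. Suppose that Stage 1 pulls each pair at most $L$ times, where $L\ge1$. Then (1) implies*
$$B_\perp\ge\frac{\sqrt r}{243}\min\Big\{1,\ \frac{q}{L\xi^4}\Big\}.$$

## 4 Stage 2: The cost of a large confidence set

A large $B_\perp$ weakens the regret guarantee of LowOFUL. In this section we show that it increases the actual regret as well.

**LowOFUL.** Identify a pair $(x,z)$ with $a=xz^\top$, viewed as a vector in $\mathbb R^{d^2}$. Let $\Lambda$ multiply by $\lambda_\perp$ on the subspace of matrices $\widehat U_\perp M\widehat V_\perp^\top$, and by $\lambda$ on its orthogonal complement. With sums over the earlier rounds of Stage 2, set
$$G=\Lambda+\sum_t a_ta_t^\top,\qquad\widehat\theta=G^{-1}\sum_t y_ta_t,$$
$$\sqrt\beta=\sqrt{\log\frac{\det G}{\delta^2\det\Lambda}}+\sqrt\lambda\,B+\sqrt{\lambda_\perp}\,B_\perp .$$
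LowOFUL pulls a pair that maximizes
$$f(a)=\langle\widehat\theta,a\rangle+\sqrt\beta\,\|a\|_{G^{-1}} .$$
Jun et al. (2019, Lemma 1) show that if both norm bounds in (1) hold, then with probability at least $1-\delta$,
$$\|\widehat\theta-\Theta\|_G\le\sqrt\beta\quad\text{in every round.} \tag{2}$$
For a sound algorithm, (2) therefore has probability at least $4/5$.

**Padding the arm set.** Let $d=2d_0$ and write $\mathbb R^d=\mathbb R^{d_0}\oplus\mathbb R^{d_0}$. Place a regular arm set $\mathcal X_0$ in the first summand. Let $e_1,\dots,e_{d_0}$ be the standard basis of the second, and put
$$u=\tfrac12(e_1+e_2+e_3+e_4),\qquad J=\{r+4,\dots,d_0\}.$$
For rational $\phi\in(0,1]$, let $x^*=\frac{1+\phi}2u$ and define
$$\mathcal X=\mathcal Z=\mathcal X_0\cup\{e_1,\dots,e_{d_0}\}\cup\Big\{\frac{u\pm e_i}2:i\in J\Big\}\cup\{x^*\},$$
$$\Theta_0=uu^\top-\sum_{i=5}^{r+3}e_ie_i^\top. \tag{3}$$
These arm sets are regular, and $\Theta_0\in\mathcal M_r$. The best pair is $(x^*,x^*)$, with mean reward $(1+\phi)^2/4$. Every other pair has gap at least $\phi/4$. A pair whose left arm is in $\mathcal X_0$ has mean reward zero, and so has gap at least $1/4$.

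**Lemma 1.** *Suppose that $\phi\le\frac1{256}\min\{1,B_\perp,d^2/\sqrt T\}$. On instance (3) and event (2), LowOFUL pulls the best pair at most $T/4+1$ times.*

**Overall regret.** A long first stage is expensive in itself, while a short one brings Theorem 3 and Lemma 1 into play.

**Theorem 4.** *Let $q\ge\max\{100,20r\}$ and $\xi>0$. Let $R$ be an integer with*
$$d^2\le R\le\min\Big\{d^2,\ \frac{d\sqrt q\,r^{1/4}}{\xi^2}\Big\}\sqrt T,$$
*and take $\phi=2^{-17}R/T$ in (3). Conditionally on any selection with $\tau_q(X),\tau_q(Z)\le\xi$, a sound algorithm has regret at least $cR$.*

**Corollary 2.** *Every sound member of the ESTR family satisfies the following.*

1. *For every large even $d$, its regret on some regular instance is at least $c\,d^{3/2}r^{1/4}\sqrt T$.*
2. *Suppose that its selection rule is efficient and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Let $r,s,T$ be functions of $d$ computable in time polynomial in $d$, and fix $\varepsilon>0$. For infinitely many $d$, its regret on some regular instance is at least*
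$$c\min\Big\{d^2,\ \frac{d^{3-\varepsilon}r^{1/4}}{(s+1)^{3/2}}\Big\}\sqrt T.$$

**Remark.** Corollary 2 limits the family in Figure 1, not all bandit algorithms. Our instances have $O(d)$ arms on each side, so treating the pairs as unrelated arms gives regret $\widetilde O(d\sqrt T)$. The corollary does not cover variants that sample the pairs unevenly, choose $B_\perp$ from the rewards, or shrink the radius $\sqrt\beta$. Corollary 1 applies to every efficient selection rule, however its output is used.

## 5 Upper bound

To match the lower bound we need a selection that controls two norms of the pseudoinverse at once. The lower barrier method of Batson, Spielman and Srivastava (2012) provides one.

**Lemma 2.** *Given a regular arm set and $1\le s\le d$, a deterministic polynomial-time rule finds a spanning list of $d+s$ arms with*
$$\|X^+\|^2\le6d^2/s^2\qquad\text{and}\qquad\|X^+\|_F^2\le2d^2/s .$$

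We estimate $\Theta$ by least squares and keep the top $r$ singular vectors. As in Jang, Zhang and Jun (2024), we measure the error in operator norm. It is governed by
$$\omega=\|X^+\|\,\|Z^+\|_F+\|X^+\|_F\,\|Z^+\|.$$

**Theorem 5.** *For any selected lists, the remaining choices in Figure 1 can be made so that the algorithm is sound and has regret $\widetilde O\big(\min\{d^2,\ d\,\omega\,r^{1/4}\}\sqrt T\big)$.*

**Corollary 3.** *On regular arm sets, some sound member of the ESTR family has regret $\widetilde O(d^{3/2}r^{1/4}\sqrt T)$. Some sound member with efficient selection has regret*
$$\widetilde O\Big(\min\Big\{d^2,\ \frac{d^3r^{1/4}}{(s+1)^{3/2}}\Big\}\sqrt T\Big).$$

In particular, exploring on $2d$ arms from each side removes the computational obstacle.

## 6 Related work

Jun et al. (2019) conjectured that $d^{3/2}\sqrt{rT}$ is the minimax rate for bilinear bandits. Jang et al. (2021) refuted this with a different algorithm whose regret is $\widetilde O(d^{3/2}\sqrt T)$. Lattimore and Hao (2021) showed that adaptive exploration achieves $\widetilde O(d\sqrt T)$ in a symmetric rank-one problem on the unit ball. The two-stage design has nonetheless remained a standard template for efficient algorithms. Lu, Meisami and Tewari (2021) extend it to matrix-valued arms. Jang, Zhang and Jun (2024) optimize its exploration distribution by convex programming, with no limit on the support. Our results quantify the cost of such a limit.

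The closest work on selection is that of Çivril and Magdon-Ismail (2009), who proved NP-hardness. The idea of encoding an exact cover as an orthonormal system is theirs. Ipsen and Saibaba (2025) obtain constant inapproximability factors from that encoding when at most $d/3$ vectors are selected. Nikolov, Singh and Tantipongpipat (2022) prove constant-factor hardness for A-optimal design with $d$ vectors, and an integrality gap for E-optimal design. Bansal and Xu (2026) prove strong inapproximability under additional partition constraints. Our problem has only a cardinality constraint, so the geometry of the vectors must itself force the discrete choices.

On the algorithmic side, Avron and Boutsidis (2013) applied sparsification methods to subset selection. Allen-Zhu et al. (2021) obtain a $(1+\varepsilon)$-approximation with $O(d/\varepsilon^2)$ vectors. Lau, Wang and Zhou (2024) cover all budgets down to $d$. Lemma 2 is a routine use of the barrier method behind this line of work.

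Theorem 2 relies on the bound of Szarek (1991) for the intermediate singular values of a Gaussian matrix. Theorem 3 adapts a familiar kind of lower bound for singular subspaces (see Cai and Zhang, 2018) to the block that LowOFUL penalizes. Lattimore and Szepesvári (2017) showed that optimism can be suboptimal in linear bandits, in an asymptotic sense different from Lemma 1.

## 7 Conclusion

We have determined the regret attainable by the ESTR family on regular arm sets, with and without efficient selection. Two questions about selection remain open. First, for exactly $d$ arms the best approximation ratio lies between $d^{1/2-\varepsilon}$ and $O(d)$. This gap does not affect our regret bounds, but it is tied to the conjecture of Goreinov, Tyrtyshnikov and Zamarashkin. Second, our reduction is randomized. Explicit bases with the all-or-nothing property would give the same results assuming only $\mathsf P\ne\mathsf{NP}$.

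# Supplementary Material

We use four known facts about a matrix $\Gamma$ with independent standard Gaussian entries.

- **(G1)** If $\Gamma$ is $a\times b$ with $a\ge b$, then $\mathbb E\,\tau_1(\Gamma)\ge\sqrt a-\sqrt b$ and $\mathbb E\|\Gamma\|\le\sqrt a+\sqrt b$ (Davidson and Szarek, 2001).
- **(G2)** For fixed $P$ and $Q$, Chevet's inequality gives $\mathbb E\|P\Gamma Q^\top\|\le\|P\|\|Q\|_F+\|P\|_F\|Q\|$ (Gordon, 1985).
- **(G3)** A function of $\Gamma$ that is $1$-Lipschitz in Frobenius norm exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. The same holds for the lower tail.
- **(G4)** If $\Gamma$ is $j\times j$ and $1\le q\le j/2$, then $\mathbb P\big(\tau_q(\Gamma)>Cq/\sqrt j\big)\le Ce^{-cq^2}$ (Szarek, 1991).

## A Proof of Theorem 2 and Corollary 1

We first transfer (G4) to orthogonal matrices.

**Lemma 3.** *Let $h/9\le j\le8h/9$ and $1\le q\le h/72$. If $K$ is a $j\times j$ corner of a uniformly random $h\times h$ orthogonal matrix, then $\mathbb P(\tau_q(K)>Cq/h)\le Ce^{-cq^2}$.*

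*Proof.* Let $\Gamma$ be an $h\times j$ Gaussian matrix, with top $j$ rows $\Gamma_1$ and remaining rows $\Gamma_2$. Then $K$ has the law of $\Gamma_1(\Gamma^\top\Gamma)^{-1/2}$. It suffices to find a $q$-dimensional subspace on which $\|\Gamma_1y\|\le(Cq/h)\|\Gamma y\|$.

Let $E$ be spanned by the $2q$ lowest right singular vectors of $\Gamma_1$. By (G4), except with probability $Ce^{-cq^2}$,
$$\|\Gamma_1y\|\le\frac{Cq}{\sqrt j}\|y\|\qquad(y\in E).$$

Put $h'=h-j$, so that $h'\ge h/9\ge8q$. Given $\Gamma_1$, the restriction of $\Gamma_2$ to $E$ is an $h'\times2q$ Gaussian matrix. Let $F$ be its Frobenius distance from the matrices of rank at most $q$. This is a $1$-Lipschitz function, and $F^2$ is the sum of the $q$ smallest squared singular values. By (G1),
$$\mathbb EF\ge\sqrt q\,\big(\sqrt{h'}-\sqrt{2q}\big)\ge\tfrac12\sqrt{qh'}.$$
By (G3), $F\ge\frac14\sqrt{qh'}$ except with probability $e^{-qh'/32}\le e^{-q^2/4}$.

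On this event the $q$ largest singular values are all at least $\sqrt{h'}/4$. On their right singular subspace,
$$\frac{\|\Gamma_1y\|}{\|\Gamma y\|}\le\frac{\|\Gamma_1y\|}{\|\Gamma_2y\|}\le\frac{4Cq}{\sqrt{jh'}}\le\frac{36Cq}{h}.\qquad\square$$

*Proof of Theorem 2.* Each element lies in at most three sets, so there are at most $m$ sets and at most $3d$ vectors. If $P_i$ is the orthogonal projection onto $H_i$, then also
$$\sum_iP_i\preceq3I. \tag{4}$$
The bases belonging to an exact cover together form an orthonormal basis of $\mathbb R^d$. This proves the first claim. From now on, assume that no exact cover exists.

A *pattern* is a choice of $d$ distinct positions in the list of all vectors. There are at most $2^{3d}$ patterns. Let $j_i$ be the number of positions taken from the basis of $H_i$. The pattern is *mixed* if $D/3\le j_i\le8D/3$ for some $i$.

*Every basis is mixed.* Suppose that a pattern gives a basis of $\mathbb R^d$. For each element $e$, its vectors project onto a spanning set of the $D$ coordinates $\{e\}\times[D]$. Hence some set $S_i\ni e$ has $j_i\ge D/3$. If the pattern were not mixed, the sets with $j_i>8D/3$ would therefore cover $[m]$.

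Two such sets cannot intersect, since they would supply more than $16D/3$ independent vectors in a space of dimension at most $5D$. They would thus form an exact cover, a contradiction. This argument applies to any bases of the $H_i$, including rounded ones.

*Mixed patterns have small singular values.* We first use the unrounded bases. Fix a mixed pattern, with matrix $X_0$ and mixed index $i$. Put $h=3D$ and $j=j_i$, so that $h/9\le j\le8h/9$. Condition on all bases except that of $H_i$.

Choose a $j$-dimensional subspace $W$ orthogonal to the other $d-j$ selected vectors. Choose a $j$-dimensional subspace $W'\subseteq H_i$ containing $P_iW$. Let $K:W'\to\mathbb R^j$ take inner products with the $j$ selected vectors of $H_i$. By rotation invariance, $K$ has the law in Lemma 3.

For $y\in W$ we have $\|X_0y\|=\|KP_iy\|$. Since $P_i:W\to W'$ is a contraction between spaces of equal dimension,
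$$\tau_q(X_0)\le\tau_q(KP_i|_W)\le\tau_q(K).$$

Choose an absolute constant $C_1$ such that $2^{3d}\sum_{q\ge C_1\sqrt d}Ce^{-cq^2}\le0.005$ for all $d$. By Lemma 3, with probability at least $0.995$, every mixed pattern satisfies $\tau_q(X_0)\le Cq/D$ for all $C_1\sqrt d\le q\le h/72$.

For arbitrary $q$, let $q'=\max\{q,\lceil C_1\sqrt d\rceil\}$. If $q'\le h/72$, use $\tau_q\le\tau_{q'}$. Otherwise $q+\sqrt d\ge cD$, and we use $\|X_0\|\le\sqrt3$, which follows from (4). In both cases,
$$\tau_q(X_0)\le C\,\frac{q+\sqrt d}{D}\qquad(1\le q\le d). \tag{5}$$

*Rounding.* A uniformly random orthogonal matrix can be generated as a product of Householder reflections and a diagonal sign matrix (Stewart, 1980). Sample the normal vectors to polynomially many bits. A reflection with a rational normal vector is rational and exactly orthogonal, so this gives rational orthonormal bases in polynomial time.

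With enough bits, all these bases are within $1/D$ of the unrounded ones in operator norm, except with probability $0.005$. By (4), each $X_0$ then changes by at most $\sqrt3/D$. Thus (5) still holds with a larger constant.

*Longer lists.* A spanning list $X$ of $d+s$ vectors contains a basis $X_0$, which is mixed. Take the span of the $q+s$ lowest right singular vectors of $X_0$, and intersect it with the kernel of the other $s$ rows. The result has dimension at least $q$. Hence
$$\tau_q(X)\le\tau_{q+s}(X_0)\le C_0m\,\frac{q+s+\sqrt d}{d}.\qquad\square$$

*Proof of Corollary 1.* Suppose that the conclusion fails. Then on every regular set of unit vectors of large dimension, with probability above $1/2$, some output list is not $d^\varepsilon$-degenerate.

Given an X3C instance, apply Theorem 2 with $D=m^{\lceil2/\varepsilon\rceil}$. For large $m$ we have $d^\varepsilon\ge2C_0m$. Run the algorithm up to its polynomial time bound, and discard any output that is not a spanning list of arms. By approximating singular values, we can distinguish in polynomial time a list that is $C_0m$-degenerate from one that is not $2C_0m$-degenerate. Accept if this test reports the latter for some list.

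We accept with probability above $1/2$ if an exact cover exists, and with probability at most $0.01$ otherwise. Repetition puts X3C in $\mathsf{BPP}$. $\square$

## B Proof of Theorem 3

Let $[P_0\ P_1]$ be a $d\times q$ matrix of the $q$ lowest right singular vectors of $X$, where $P_0$ has $r$ columns. Define $[Q_0\ Q_1]$ from $Z$ in the same way. Set
$$\nu^2=\min\Big\{\frac1{9q},\ \frac1{L\xi^4}\Big\}.$$
Draw $(q-r)\times r$ matrices $A$ and $A'$ with independent $N(0,\nu^2)$ entries, and let
$$F=P_0+P_1A,\qquad F'=Q_0+Q_1A',\qquad\Theta=FF'^\top .$$
By (G1) and (G3), each of $\|A\|$ and $\|A'\|$ is at most $3\nu\sqrt q\le1$, except with probability $e^{-q/2}$. When both bounds hold, the singular values of $F$ and $F'$ lie in $[1,\sqrt2]$, so $\Theta\in\mathcal M_r$.

Condition on the algorithm's internal randomness and on an $A'$ with $\|A'\|\le1$. The rewards of Stage 1 are then an affine function of $A$ plus standard Gaussian noise. The linear part lists the entries of $XP_1AF'^\top Z^\top$, each at most $L$ times. Its squared operator norm is at most
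$$L\,\|XP_1\|^2\,\|ZF'\|^2\le2L\xi^4\le2/\nu^2 .$$
The posterior law of $A$ is therefore Gaussian with covariance at least $(\nu^2/3)I$. So we can write
$$A=M+\frac\nu{\sqrt3}\Gamma,$$
where $\Gamma$ is standard Gaussian and independent of $(M,\widehat U)$.

Let $N$ be the space of $w\in\mathbb R^{q-r}$ with $\widehat U^\top P_1w=0$ and $M^\top w=0$. It has dimension at least $q-3r$ and is independent of $\Gamma$. For $w\in N$, the vector $P_1w$ is orthogonal to $\widehat U$, and $(P_1w)^\top F=\frac\nu{\sqrt3}w^\top\Gamma$. If $\Pi_N$ is the projection onto $N$, it follows that
$$\|\widehat U_\perp^\top Fy\|\ge\frac\nu{\sqrt3}\|\Pi_N\Gamma y\|\qquad(y\in\mathbb R^r).$$
Since $r\le q/20$, we have $\sqrt{q-3r}-\sqrt r\ge\frac23\sqrt q$. By (G1) and (G3), except with probability $e^{-q/18}$,
$$\tau_1(\widehat U_\perp^\top F)\ge\nu\sqrt{q/27}.$$

The same argument applies to $\widehat V_\perp^\top F'$. The total failure probability is at most $2e^{-q/2}+2e^{-q/18}<0.01$. Outside these failures, $\Theta\in\mathcal M_r$, and $\widehat U_\perp^\top\Theta\widehat V_\perp$ has $r$ singular values of size at least $\nu^2q/27$.

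By (1), the Frobenius norm of this matrix is at most $B_\perp$ with probability at least $0.89$. The two events intersect, so $B_\perp\ge\sqrt r\,\nu^2q/27$. Substituting $\nu^2$ proves the theorem. $\square$

## C Proof of Lemma 1

Let $a^*=x^*x^{*\top}$. Suppose that LowOFUL pulls $a^*$ in a round before which it has already pulled $a^*$ at least $T/4$ times. All quantities below refer to that round, and we write $|a|=\|a\|_{G^{-1}}$. The earlier pulls give $|a^*|\le2/\sqrt T$.

*An unexplored direction.* The $p=|J|^2\ge d^2/16$ matrices $b_{ij}=e_ie_j^\top$, for $i,j\in J$, are orthonormal. Since $\Lambda\preceq\lambda_\perp I$ and all pairs have norm at most $1$,
$$\sum_{i,j}\langle b_{ij},Gb_{ij}\rangle\le p\lambda_\perp+T .$$
Let $b$ maximize $|b_{ij}|$, and put $\mu=|b|^{-2}$. By Cauchy–Schwarz, $|b_{ij}|^{-2}\le\langle b_{ij},Gb_{ij}\rangle$. For large $d$ this gives
$$\mu\le\lambda_\perp+T/p\le T/1024. \tag{6}$$

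*The radius must be small.* Let $a_0=uu^\top/4$. Averaging the pair $\frac14(u+e_i)(u\pm e_j)^\top$ with the pair $\frac14(u-e_i)(u\mp e_j)^\top$ gives $a_0\pm b_{ij}/4$. The index $f$ is convex and is maximized over the pairs at $a^*$. Hence
$$f(a^*)\ge\tfrac12f(a_0+b/4)+\tfrac12f(a_0-b/4)\ge\langle\widehat\theta,a_0\rangle+\tfrac14\sqrt\beta\,|b|.$$
The vector $a^*-a_0$ is a multiple of $a^*$ with coefficient in $[0,1]$. By (2),
$$\tfrac14\sqrt\beta\,|b|\le\langle\widehat\theta,a^*-a_0\rangle+\sqrt\beta\,|a^*|\le\langle\Theta_0,a^*-a_0\rangle+2\sqrt\beta\,|a^*|.$$
The first term on the right is $((1+\phi)^2-1)/4\le\phi$. By (6), $2|a^*|\le4/\sqrt T\le|b|/8$. Therefore
$$\sqrt\beta\le8\phi\sqrt\mu. \tag{7}$$

*The radius cannot be that small.* If $\mu\le2\lambda_\perp$, then (7) and $\sqrt\beta\ge\sqrt{\lambda_\perp}B_\perp$ give $B_\perp\le12\phi$. This contradicts the hypothesis.

If $\mu>2\lambda_\perp$, then (6) gives $\mu\le2T/p$. Let $Y$ be the $d^2\times p$ matrix with columns $b_{ij}$. The matrix $\Lambda^{1/2}G^{-1}\Lambda^{1/2}$ has eigenvalues in $(0,1]$. By interlacing, its determinant is at most that of its compression to the range of $\Lambda^{-1/2}Y$. Thus
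$$\frac{\det\Lambda}{\det G}\le\frac{\det(Y^\top G^{-1}Y)}{\det(Y^\top\Lambda^{-1}Y)}\le\Big(\frac{\lambda_\perp}{\mu}\Big)^p\le2^{-p},$$
where we bounded the numerator by Hadamard's inequality. It follows that $\beta\ge p\log2$. Now (7) gives
$$\phi\ge\frac{p\sqrt{\log2}}{8\sqrt{2T}}>\frac{d^2}{256\sqrt T},$$
which again contradicts the hypothesis. $\square$

## D Proof of Theorem 4 and Corollary 2

*Proof of Theorem 4.* Recall that $\ell=\lfloor T_1/n^2\rfloor$. The left list spans $\mathbb R^d$, so it has at least $d/2$ arms in $\mathcal X_0$. Stage 1 therefore costs at least $\ell(d/2)n/4\ge\ell d^2/8$. This proves the theorem if $\ell\ge R/d^2$.

Otherwise, each pair is pulled at most $L=\ell+1\le2R/d^2$ times. The hypothesis gives $R^2\le\sqrt r\,qd^2T/\xi^4$ and $R/T\le d^2/\sqrt T\le1$. By Theorem 3,
$$B_\perp\ge\frac1{243}\min\Big\{1,\ \frac{\sqrt r\,qd^2}{2R\xi^4}\Big\}\ge\frac{R}{486\,T}.$$
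Since $256\cdot486<2^{17}$, our choice of $\phi$ satisfies the hypothesis of Lemma 1.

Moreover, $T_1\le Ln^2\le8R\le8T/\sqrt d\le T/4$. On event (2), Stage 2 therefore has at least $T/2-1$ rounds with gap at least $\phi/4$. This event has probability at least $4/5$, so the regret is at least $\frac45(T/2-1)\phi/4\ge cR$. $\square$

*Proof of Corollary 2.* For the first claim, let $\mathcal X_0$ be the standard basis. Every selection has $\|X\|_F^2\le2d$, so $\tau_{d/2}(X)\le2$, and likewise for $Z$. Apply Theorem 4 with $q=d/2$ and $\xi=2$.

For the second claim, we may assume that $\varepsilon$ is rational and less than $1/4$. If $s>d/8$ for infinitely many even $d$, the first claim already gives the bound. So assume that $s\le d/8$ for all large even $d$, and put
$$q=s+20\lceil\sqrt d\rceil,\qquad\xi=4d^{\varepsilon/2-1}q .$$
Let $R$ be an integer between half of and all of
$$\min\Big\{d^2,\ \frac{d\sqrt q\,r^{1/4}}{\xi^2}\Big\}\sqrt T=\min\Big\{d^2,\ \frac{d^{3-\varepsilon}r^{1/4}}{16\,q^{3/2}}\Big\}\sqrt T .$$
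Such an $R$ can be computed in polynomial time, and $R\ge d^2$ for large $d$.

Consider the following algorithm for a regular set $\mathcal X_0\subset\mathbb R^{d_0}$. It forms the arm sets (3) with $d=2d_0$ and $\phi=2^{-17}R/T$. It then runs the selection rule and outputs the sublists of $X$ and $Z$ that lie in $\mathcal X_0$.

Both summands must be spanned. Hence each sublist spans $\mathbb R^{d_0}$ and has $d_0+s'$ rows for some $0\le s'\le s$. By Corollary 1, there are sets $\mathcal X_0$ of arbitrarily large dimension for which both sublists are $d_0^{\varepsilon/2}$-degenerate with probability at least $1/2$.

For large $d$ we have $q\le d_0-s$. The rows outside the sublist vanish on the first summand, so on this event
$$\tau_q(X)\le d_0^{\varepsilon/2}\,\frac{q+s+\sqrt{d_0}}{d_0}\le\xi,$$
and likewise for $Z$. Theorem 4 gives regret at least $cR/2$.

Finally, $q\le41\max\{s,\sqrt d\}$. For $s\ge\sqrt d$ this gives the stated bound. For $s<\sqrt d$, the second term in the minimum is at least $c\,d^{9/4-\varepsilon}\ge d^2$ for large $d$, so $R\ge d^2\sqrt T/2$. $\square$

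## E Proof of Lemma 2

We include the barrier argument of Batson, Spielman and Srivastava in the form we need. Put $\alpha=2d/s$ and $\Delta=1/(1+\alpha)$. We maintain a matrix $A$ and a number $l$ with
$$A\succ lI,\qquad\operatorname{tr}(A-lI)^{-1}\le\alpha, \tag{8}$$
starting from $A=0$ and $l=-d/\alpha$. We claim that for some arm $x$, replacing $A$ by $A+d\,xx^\top$ and $l$ by $l'=l+\Delta$ preserves (8).

By (8), $A-lI\succeq I/\alpha$, so $M=(A-l'I)^{-1}$ is positive definite. Let $a_i$ and $b_i$ be corresponding eigenvalues of $(A-lI)^{-1}$ and $M$. Then $b_i-a_i=\Delta a_ib_i$. Put $g=\sum_i(b_i-a_i)$. By Cauchy–Schwarz and $\Delta\alpha\le1$,
$$\operatorname{tr}M^2=\sum_ia_ib_i+\Delta\sum_ia_ib_i^2\ge\frac g\Delta+\frac{g^2}{\Delta\alpha}\ge g(1+\alpha+g)\ge g(1+\operatorname{tr}M).$$

Average over an orthonormal basis contained in the arm set. For some arm $x$, the vector $w=\sqrt d\,x$ satisfies $w^\top M^2w\ge g(1+w^\top Mw)$. By the Sherman–Morrison formula, adding $ww^\top$ to $A$ reduces $\operatorname{tr}M$ by at least $g$. This proves the claim. The rule does not need to know the basis, because it can test (8) for every arm in rational arithmetic.

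After $d+s$ steps, $A=dX^\top X$ and
$$l=\frac{d+s}{1+\alpha}-\frac d\alpha=\frac{d}{\alpha(1+\alpha)}\ge\frac{s^2}{6d}.$$
Thus $A\succeq\frac{s^2}{6d}I$ and $\operatorname{tr}A^{-1}\le2d/s$, which are the two required bounds. $\square$

## F Proof of Theorem 5 and Corollary 3

Set $\lambda=1$, $B=2\sqrt r$, $\delta=1/T$ and $k=r(2d-r)$. We use two guarantees of Jun et al. (2019, Theorem 4 and Corollary 1). If both norm bounds in (1) hold, then with probability at least $1-\delta$ the sum of the gaps over at most $T$ rounds of LowOFUL is

- $\widetilde O(d^2\sqrt T)$ when $\lambda_\perp=1$ and $B_\perp=B$;
- $\widetilde O\big((k+\sqrt kB+\sqrt TB_\perp)\sqrt T\big)$ when $\lambda_\perp=T/(k\log(1+T))$.

For large $d$ and $T\ge d^5$, both values of $\lambda_\perp$ are allowed by Figure 1.

If $\omega r^{1/4}>d$, use the first setting with $T_1=0$ and arbitrary subspaces. This is sound and gives the claimed bound.

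Otherwise use the second setting, and pull each pair $\ell=\lceil\omega r^{1/4}\sqrt T/d\rceil$ times. Then $T_1\le8d^2\sqrt T\le T$. Let $\bar K$ be the matrix of average rewards. The least squares estimate is
$$\widehat\Theta=X^+\bar K(Z^+)^\top=\Theta+E,\qquad E=\ell^{-1/2}X^+\Gamma(Z^+)^\top,$$
with $\Gamma$ standard Gaussian. By (G2) and (G3), with probability at least $1-1/T$,
$$\|E\|\le\rho:=\ell^{-1/2}\,\omega\,\big(1+\sqrt{2\log T}\big).$$

Let $\widehat U$ and $\widehat V$ contain the top $r$ singular vectors of $\widehat\Theta$. By Weyl's inequality, $\|\widehat U_\perp^\top\widehat\Theta\|\le\|E\|$, so $\|\widehat U_\perp^\top\Theta\|\le2\|E\|$. In the same way, $\|\Theta\widehat V_\perp\|\le2\|E\|$. Since $\|\Theta^+\|\le1$, the matrix
$$\widehat U_\perp^\top\Theta\widehat V_\perp=(\widehat U_\perp^\top\Theta)\,\Theta^+\,(\Theta\widehat V_\perp)$$
has operator norm at most $4\|E\|^2$. Its rank is at most $r$, so $B_\perp=4\sqrt r\rho^2$ is a sound choice.

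Each round costs at most $4$, so the failure events contribute $O(1)$. The regret is therefore at most
$$4\ell n^2+\widetilde O\Big(dr\sqrt T+\frac{T\sqrt r\,\omega^2}{\ell}\Big)=\widetilde O\big(d\,\omega\,r^{1/4}\sqrt T\big).$$
The last step uses $\omega\ge\sqrt d\ge r$. To see this, note that $\|X\|_F^2\le2d$ implies $\|X^+\|_F^2\ge d/2$ and $\|X^+\|^2\ge1/2$, and likewise for $Z$. This proves Theorem 5.

For Corollary 3, lists that contain orthonormal bases have $\omega\le2\sqrt d$. For $s\ge1$, the lists of Lemma 2 have $\omega\le7d^2/s^{3/2}$. For $s=0$, select any bases and use the bound $\widetilde O(d^2\sqrt T)$. $\square$
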